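\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Flin}{\sF_{\mathrm{lin}}}
\newcommand{\eps}{\epsilon}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\chib}{\bar{\chi}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\kIBM}{\textup{\textbf{($k$-IBM)}}}

\title{Learning from Label Proportions:\\ The Price of Limited Independence Between Bags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In learning from label proportions (LLP), a classifier is trained on bags of instances for which only the class frequencies are disclosed. Scott and Zhang showed that the instances inside a bag may be arbitrarily dependent. For kernel classes and Lipschitz losses, the excess balanced error still decays as $V^{-1/2}$, where $V$ is the sum of squared deviations of the bag proportions from their mean. We determine how far independence \emph{between} bags can be relaxed. If any $k$ bags are independent, the minimax rate is $1/(\sqrt{k}\log(eV/k))$ for $2\le k\le V$, and $V^{-1/2}$ for larger $k$. This holds up to absolute constants for all bag sizes and proportions. Thus the rate $V^{-1/2}$ survives exactly when $k$ is at least of order $V$, and pairwise independent bags yield only $1/\log V$. The logarithmic slowdown persists for the ramp loss, and for a single ReLU unit under the logistic loss.
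\end{abstract}

\section{Introduction}

In learning from label proportions (LLP), the training instances are divided into bags. The learner is told the fraction of positives in each bag and must classify individual instances. Bags are often natural groups, such as precincts or images, so it matters how much dependence a learning guarantee can tolerate.

Scott and Zhang \cite{sz} gave a strong answer for dependence within a bag. Their generalization error bound holds for every Lipschitz loss, for kernel classes and two-layer ReLU networks, and under any within-bag dependence with the correct marginals. Between bags, their stated assumption is that two instances from different bags are independent. Their proof uses mutual independence of all the bags, which is surely the intended reading. The two conditions are far apart, and one may ask what can be learned in between.

We answer this question when any $k$ bags are independent. For bag proportions $\gamma_1,\dots,\gamma_N$ with average $\gb$, put
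\begin{equation}\label{eq:rho}
V:=\sum_{i=1}^N(\gamma_i-\gb)^2,\qquad \kappa:=\min(k,V),\qquad \rho:=\frac{1}{\sqrt{\kappa}\,\log(eV/\kappa)}.
\end{equation}
The optimized bound of \cite{sz} has order $V^{-1/2}$. We prove that the minimax rate for kernel classes and Lipschitz losses has order $\rho$. When the proportions are well spread, this says that $N$ bags are worth about $k\log^2(eN/k)$ mutually independent ones. The lower bound applies to every learner and to both kinds of function class considered in \cite{sz}. The upper bound rests on a substitute for Rademacher contraction that needs only $k$-wise independence.

{\bf Related Work.}
Later guarantees for LLP cover several classes \cite{zws} and bags of iid examples, for which upper and lower bounds in terms of the bag size are known \cite{li,busa,applebaum}. Oliveira and Saporito \cite{os} estimate class-conditional probabilities by Goodman's regression \cite{goodman}, whose weights we also use, and prove a matching two-point lower bound. All of these works assume mutually independent bags. Our lower bound for $k>V$ is a routine argument of the same two-point kind. The new lower bound is the one for $k\le V$.

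Learning from dependent data is usually studied under mixing or Dobrushin conditions \cite{shs,dagan,dobrushin}, which $k$-wise independence does not imply. Pairwise independence is known to inflate the maximum of a random walk by a logarithmic factor \cite{narayanan}. In our problem it inflates the sample size exponentially. For $k=2$, our upper bound can also be deduced from known embeddings of Lipschitz functions of a linear form into an exponentially larger kernel ball \cite{sss,goel}. We know of no earlier matching lower bound, and of no earlier result giving the dependence on $k$.

Several of our tools are borrowed. The upper bound combines Gaussian perturbation of the weights \cite{lst}, change of measure by H\"older's inequality \cite{ag}, and generic chaining \cite{talagrand}; see \cite{ab} for an earlier combination of chaining with change of measure. The lower bound uses periodic ridge functions, which are familiar from hardness results for statistical query and gradient methods \cite{song,shamir}, and a moment computation of the low-degree type \cite{brennan}. To make the bags exactly $k$-wise independent, we adapt the duality argument of O'Donnell and Zhao \cite{oz}. Their bound loses a factor $e^k$, so we need a version that treats each Fourier level separately.

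{\bf Notation.}
Let $P_+$ and $P_-$ be the class-conditional distributions on a feature space $\sX$, and write $Qg:=\int g\,dQ$. A loss is a pair of functions $\ell_\pm=\ell(\cdot,\pm1)$ on $\R$, and it is $1$-Lipschitz if both functions are. The balanced error rate (BER) of $f:\sX\to\R$ is
\[
\sE(f):=\tfrac12P_+\ell_+(f)+\tfrac12P_-\ell_-(f).
\]
The \emph{excess BER} of $f$ over a class $\sF$ is $\sE(f)-\inf_{\sF}\sE$. A learner may know the loss, $k$, and the bag sizes and proportions. It is \emph{proper} if its output lies in $\sF$. We write $[t]_+=\max(t,0)$, $\clip_\tau$ for the projection of $\R$ onto $[-\tau,\tau]$, and $\sN_\alpha$ for the centered normal density with variance $\alpha$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Bags with Limited Independence}

This section defines the sampling model and gives a procedure that attains the rate $\rho$. All proofs are in the appendix.

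\subsection{The $k$-wise Independent Bag Model}

A \emph{design} consists of bag sizes $n_1,\dots,n_N$ and observed proportions $\gamma_1,\dots,\gamma_N$, with each $n_i\gamma_i$ an integer. Bag $i$ has instances $X_{ij}$ and hidden labels $Y_{ij}\in\{\pm1\}$, $j\le n_i$. Throughout we assume $V\ge2$ and $2\le k\le N$, and we set $\delta_i:=\gamma_i-\gb$.
\begin{description}
\item[($k$-IBM)] Bag $i$ contains exactly $n_i\gamma_i$ positive labels. Given all the labels, $X_{ij}$ has distribution $P_{Y_{ij}}$, and any $k$ of the $N$ vectors $(X_{ij})_{j\le n_i}$ are mutually independent.
\end{description}
For $k=N$ this is the conditionally independent bag model of \cite{sz}, with the observed proportions held fixed. With optimal weights, the bound of \cite[Theorem 5]{sz} has order $W^{-1/2}$, where $W=\sum(\gamma^+-\gamma^-)^2$ is a sum over pairs of bags. Their optimal pairing matches proportions on opposite sides of a median, so $V\le W\le2V$.

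\subsection{Smoothed Losses and Generalization Error}

Let $\sF$ be the unit ball of a separable reproducing kernel Hilbert space whose kernel is bounded by $1$. Other radii and Lipschitz constants follow by rescaling. Let $\Ph_i$ be the empirical distribution of bag $i$. Its mean given the labels is $P_i:=\gamma_iP_++(1-\gamma_i)P_-$. The regression weights
\[
a_i^+:=\frac1N+\frac{(1-\gb)\delta_i}{V},\qquad a_i^-:=\frac1N-\frac{\gb\,\delta_i}{V}
\]
satisfy $\sum_ia_i^\pm P_i=P_\pm$. Since $V\le N$, both weight vectors obey
\begin{equation}\label{eq:weights}
\sum_ia_i^2\le\frac2V,\qquad\max_i|a_i|\le\frac2V.
\end{equation}

Let $J$ be the probability density proportional to $(\sin(t/4)/t)^4$, and put $J_\Omega(t):=\Omega J(\Omega t)$. The Fourier transform of $J_\Omega$ is supported in $[-\Omega,\Omega]$. Convolution with $J_\Omega$ changes a $1$-Lipschitz function by at most $C/\Omega$.

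\begin{prop}\label{prop:contraction}
Assume \kIBM\ and let $a$ satisfy \eqref{eq:weights}. If $\psi$ is $1$-Lipschitz with $\|\psi\|_\infty\le1$, then for all $\Omega>0$,
\[
\E\sup_{f\in\sF}\Big|\sum_ia_i(\Ph_i-P_i)\big((\psi*J_\Omega)\circ f\big)\Big|\le\frac{C}{\sqrt V}\exp\Big(\frac{2\Omega}{\sqrt\kappa}\Big).
\]
\end{prop}

Thus frequencies of the loss up to $\sqrt\kappa$ behave as they would for independent bags, while the bound for higher frequencies grows exponentially. We therefore cut the loss off slightly above $\sqrt\kappa$ and estimate the BER by
\[
\widehat\sE(f):=\frac12\sum_{y\in\{\pm\}}\sum_{i=1}^Na_i^y\,\Ph_i\,\ell_y^\Omega(f),\qquad
\ell_y^\Omega:=(\ell_y\circ\clip_1)*J_\Omega,\qquad\Omega:=\frac1{8\rho}.
\]

\begin{thm}\label{thm:upper}
Under \kIBM, for every $1$-Lipschitz loss,
\[
\E\sup_{f\in\sF}|\widehat\sE(f)-\sE(f)|\le C\rho.
\]
Hence a minimizer of $\widehat\sE$ over $\sF$ has expected excess BER at most $2C\rho$.
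\end{thm}

\section{Lower Bounds for Learning from Label Proportions}

From now on $\sX$ is the unit sphere in the space of square-summable sequences, and $\Flin:=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$ is the unit ball for the linear kernel.

\subsection{Hiding a Direction Among Decoys}

In our construction, the two classes differ by a function that oscillates along an unknown direction $u$. The sample shows the same oscillation along several random decoy directions. These are artifacts of the dependence, and they leave no trace in the distribution of any $k$ bags.

For functions on $\{\pm1\}^D$, norms and inner products refer to the uniform distribution. We write $\hat h(A)$ for the Fourier--Walsh coefficients of $h$, and set $\|h\|_-^2:=\sum_{A\ne\emptyset}\hat h(A)^2/|A|$.

\begin{prop}\label{prop:hide}
Let $\delta_1,\dots,\delta_N\in[-1,1]$ and $V=\sum_i\delta_i^2$. Let $k$ be a power of two with $2\le k\le2V$, let $L$ be the least power of two with $L\ge100\log(8V/k)$, and put $D=kL$. There is a smooth even function $\chi$, depending only on $(k,L)$, with the following properties, where $\chi_u(z):=\chi(u\cdot z)$ for $u,z\in\{\pm1\}^D$.
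\begin{enumerate}
\item[(i)] $\|\chi^{(m)}\|_\infty\le2k^{-m/2}$ for $m=0,1,2$. Each $\chi_u$ has mean zero and $\|\chi_u\|_2^2\ge0.49$.
\item[(ii)] Let $M\ge2$ be an integer and $\eps=10^{-3}M^{-2}$. For each $u$ there is a law of $(z_i,\sigma_i)_{i\le N}$ under which any $k$ of these pairs are independent, $z_i$ is uniform on $\{\pm1\}^D$, $\sigma_i\in\{\pm1\}$, and
\[
\E[\sigma_i\mid z_i]=2\delta_i\eps\chi_u(z_i).
\]
If $u$ is drawn uniformly, the posterior mean $\chib:=\E[\chi_u\mid(z_i,\sigma_i)_{i\le N}]$ satisfies
\[
\E\|\chib\|_2^2\le\frac3M,\qquad\E\|\chib\|_-^2\le\frac9{ML}.
\]
\end{enumerate}
\end{prop}

After $u$ and $z$ are scaled to unit vectors, $\chi_u$ oscillates at frequency about $D/\sqrt k=\sqrt kL$. A $1$-Lipschitz loss can follow this oscillation with amplitude about $1/(\sqrt kL)$, which is the source of the rate.

\subsection{The Minimax Rate}

We can now state the main result.

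\begin{thm}\label{thm:lower}
For every design with $V\ge2$ and every $2\le k\le N$, there is a bounded $1$-Lipschitz loss with the following property. For every learner, proper or not, there are $P_+$, $P_-$ and a law of the bags satisfying \kIBM\ such that the output $\hat f$ obeys
\[
\E\,\sE(\hat f)-\inf_{f\in\Flin}\sE(f)\ge c\rho.
\]
\end{thm}

Theorems \ref{thm:upper} and \ref{thm:lower} match for every design and every $k$. In particular, the rate $V^{-1/2}$ is attainable if and only if $V/k$ stays bounded. The amount of independence required is therefore set by $V$, which is much smaller than the number of bags when the proportions are close together.

Because improper learners are covered, rescaling the loss extends the lower bound to any class containing $\frac12\Flin$. One such class is the unit ball of the Gaussian kernel $e^{-\|x-x'\|^2/2}=e^{-1}e^{\langle x,x'\rangle}$, in which $\langle w,\cdot\rangle$ has norm at most $\sqrt e\|w\|$. Another is the class of ReLU networks with two hidden units, since $t=[t]_+-[-t]_+$. The construction uses only $O(\kappa\log(eV/\kappa))$ coordinates.

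Our labels are uniformly shuffled within each bag, so $X_{ij}\sim\gamma_iP_++(1-\gamma_i)P_-$, and any $k$ bags are also independent unconditionally. These data satisfy the independent bag model of \cite{sz} as it is literally worded. Thus \cite[Theorem 5]{sz} needs the stronger reading of its hypothesis, and no other estimator achieves its rate under the literal one.

Dependence within bags is not the cause. In the independent instance model of \cite{sz}, bag $i$ consists of $n$ iid draws from $P_i$. If such bags are $k$-wise independent with $k\le V$, the same proof gives the lower bound $c\rho/\sqrt n$, which is still logarithmic in $V$.

\subsection{Fixed Losses}

The loss in Theorem \ref{thm:lower} oscillates and depends on $k$ and $V$. For proper learners, neither feature is needed.

\begin{thm}\label{thm:fixed}
Consider any design and any $2\le k\le V$. In each case below, the minimax expected excess BER of proper learners under \kIBM\ lies between
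\[
\frac{c}{\sqrt k\,\log^p(eV/k)}\qquad\text{and}\qquad\frac{C}{\sqrt k\,\log(eV/k)}.
\]
\begin{enumerate}
\item[(a)] $p=1$, for $\Flin$ and the loss $-\psi(yt)$, where $\psi$ is one bounded, odd, nondecreasing, $1$-Lipschitz function that depends on neither $k$ nor the design.
\item[(b)] $p=7/2$, for $\Flin$ and the ramp loss $\frac14-\clip_{1/4}(yt)$.
\item[(c)] $p=10$, for the single ReLU units $\{\pm[f]_+:f\in\Flin\}$ and the logistic loss $\log(1+e^{-yt})$.
\end{enumerate}
\end{thm}

We have not optimized the exponents in (b) and (c). All of our hard problems for $k\le V$ are nonconvex in the weights, and we claim no logarithmic lower bound for a convex loss over a kernel ball.

\section{Conclusion}

We have determined the minimax rate of LLP with kernel classes and Lipschitz losses for every order of independence between bags. The guarantee of \cite{sz} tolerates any dependence within bags, but its rate requires independence of order $V$ between them. Two questions remain open: the exact power of the logarithm for standard losses, and the exact role of the bag size when the instances within each bag are independent.

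\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:contraction}}

We condition on the labels. Write $\sF=\{f_w:\|w\|\le1\}$, where $f_w(x)=\langle w,\phi(x)\rangle$ and $\|\phi(x)\|\le1$. We may assume that $\phi$ is finite-dimensional. Indeed, replacing $\phi$ by its projection $\phi_d$ onto the first $d$ basis vectors changes the supremum by at most $\sum_i|a_i|(\Ph_i+P_i)\|\phi-\phi_d\|$, whose mean tends to zero. After appending one coordinate, we may also assume $\|\phi(x)\|=1$. Put
\[
Z(g):=\sum_ia_i(\Ph_i-P_i)g,\qquad\sZ(\psi):=\sup_{\|w\|\le1}|Z(\psi\circ f_w)|.
\]
We use three standard facts.
\begin{enumerate}
\item[F1] If $q$ is even and the variables $\xi_i\in[-\tau,\tau]$ are $q$-wise independent, then
\[
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|_q\le C\Big(\sqrt{q\textstyle\sum_i\E\xi_i^2}+q\tau\Big).
\]
This is the moment form of Bernstein's inequality \cite[Chapter 2]{blm}. It applies because the $q$th moment is the same as for independent variables.
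\item[F2] The density of $N(w,\alpha I)$ with respect to $N(0,\alpha I)$ has $L^p$ norm $\exp((p-1)\|w\|^2/(2\alpha))$.
\item[F3] (Majorizing measure theorem \cite{talagrand}.) Let $(G_w)_{w\in T}$ be a centered Gaussian process with canonical metric $d$. There are sets $U_j\subseteq T$ with $|U_j|\le2^{2^j}$ such that $\sup_w\sum_{j\ge1}2^{j/2}d(w,U_j)\le C\,\E\sup_wG_w$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
Let $q$ be even with $2\le q\le\kappa$. For bounded $\psi$ and $\alpha>0$,
\[
\E\sZ(\psi*\sN_\alpha)\le C\sqrt{q/V}\,\|\psi\|_\infty\,e^{1/(q\alpha)}.
\]
\end{lemma}
\begin{proof}
We have $(\psi*\sN_\alpha)\circ f_w=\E_{v\sim N(w,\alpha I)}\,\psi\circ f_v$. H\"older's inequality and F2 give
\[
\sZ(\psi*\sN_\alpha)\le e^{1/(2(q-1)\alpha)}\big(\E_{v\sim N(0,\alpha I)}|Z(\psi\circ f_v)|^q\big)^{1/q}.
\]
Take expectations and use Jensen's inequality. For each $v$, F1 and \eqref{eq:weights} bound $\|Z(\psi\circ f_v)\|_q$ by $C(\sqrt{q/V}+q/V)\|\psi\|_\infty$. The claim follows since $q\le V$.
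\end{proof}

The next lemma removes the factor $\sqrt q$ when $\psi$ is Lipschitz.

\begin{lemma}\label{lem:chain}
Let $q=2^m$ with $2\le q\le\kappa$. If $\psi$ is $1$-Lipschitz and $\|\psi\|_\infty\le1$, then $\E\sZ(\psi*\sN_{1/q})\le C/\sqrt V$.
\end{lemma}
\begin{proof}
Let $\|g\|_*^2:=\sum_ia_i^2P_ig^2$ and $\Sigma:=\sum_ia_i^2P_i\phi\phi^\top$. Apply F3 to the process $\langle w,\Sigma^{1/2}G\rangle$ on the unit ball, where $G$ is standard normal. Its expected supremum is at most $\sqrt{\operatorname{tr}\Sigma}\le\sqrt{2/V}$. We obtain points $\pi_jw\in U_j$ with
\begin{equation}\label{eq:mm}
\sum_j2^{j/2}\|f_w-f_{\pi_jw}\|_*\le C/\sqrt V\qquad\text{whenever }\|w\|\le1.
\end{equation}

\emph{The chain.} For $1\le j\le m$, put $q_j=2^j$, $\beta_j=2^{(m-j)/12}$ and $v_j=w+G_j/\sqrt{q_j}$, where the $G_j$ are independent standard normal vectors. Let $\lambda_1=\lambda_m=0$, and $\lambda_j=\beta_j/\sqrt{q_j}$ otherwise. Define $T_j(x)$ as the point of $[f_{v_j}(x)-\lambda_j,f_{v_j}(x)+\lambda_j]$ nearest to $f_{\pi_jw}(x)$.

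The variable $\xi_j(x):=f_{v_j}(x)-f_w(x)$ is $N(0,1/q_j)$. Since projection onto an interval is $1$-Lipschitz,
\begin{equation}\label{eq:two}
|T_j-f_w|\le\lambda_j+|\xi_j|,\qquad|T_j-f_w|\le|f_{\pi_jw}-f_w|+[\,|\xi_j|-\lambda_j]_+.
\end{equation}
For every $j$ we have $\E_G[\,|\xi_j|-\lambda_j]_+^2\le C/(q_j\beta_j^2)$, except for $j=1$, where the bound is $1/q_1$. For $1<j<m$ this follows from $[\,|\xi|-\lambda]_+\le\xi^2/\lambda$. Let $\Delta_j:=\psi(T_j)-\psi(T_{j-1})$. Then \eqref{eq:mm} and \eqref{eq:two} give
\begin{equation}\label{eq:incr}
\sup_x\E_G|\Delta_j(x)|^3\le C\beta_j^3q_j^{-3/2},\qquad\sum_{j=2}^m\big(q_j\,\E_G\|\Delta_j\|_*^2\big)^{1/2}\le\frac{C}{\sqrt V}.
\end{equation}
Since $T_1=f_{v_1}$ and $T_m=f_{v_m}$,
\[
Z\big((\psi*\sN_{1/q})\circ f_w\big)=Z\big((\psi*\sN_{1/2})\circ f_w\big)+\sum_{j=2}^m\E_GZ(\Delta_j).
\]
Lemma \ref{lem:basic}, with moment order $2$, handles the first term.

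\emph{Truncation.} Let $\tau_j:=1/(q_j\beta_j\sqrt V)$. Let $Z_j$ be $\sum_i\clip_{\tau_j}(a_i\Ph_i\Delta_j)$ minus its mean over the data. We have $|t-\clip_\tau t|\le|t|^3/\tau^2$ and $\sum_i|a_i|^3\le4/V^2$. Therefore, for all data and all $w$,
\[
\E_G|Z(\Delta_j)-Z_j|\le\frac{C\beta_j^3}{V^2q_j^{3/2}\tau_j^2}=\frac{C\beta_j^5}{\sqrt V}\sqrt{\frac{q_j}V}\le\frac{C}{\beta_j\sqrt V},
\]
where the last step uses $q_j/V\le2^{j-m}=\beta_j^{-12}$. These errors sum to at most $C/\sqrt V$.

\emph{Change of measure.} The function $\Delta_j$ is determined by $\omega=(\pi_{j-1}w,\pi_jw,v_{j-1},v_j)$. Regard $Z_j$ and $b_j:=\sqrt{q_j}\|\Delta_j\|_*+q_j\tau_j$ as functions of $\omega$. For each fixed $\omega$, F1 bounds the $L^{q_j}$ norm of $Z_j/b_j$ over the data by $C$.

Let $\Pi_j$ be the product of the uniform law on $U_{j-1}\times U_j$ with $N(0,I/q_{j-1})$ and $N(0,I/q_j)$. Put $R_j:=\|Z_j/b_j\|_{L^{q_j}(\Pi_j)}$, which does not depend on $w$. Then $\E R_j^{q_j}\le C^{q_j}$. Markov's inequality gives $\Pr(\max_jR_j>Ct)\le\sum_{j\ge2}t^{-2^j}$, so $\E\max_jR_j\le C$.

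For fixed $w$, F2 shows that the law of $\omega$ has a density with respect to $\Pi_j$ whose $L^{q_j/(q_j-2)}$ norm is at most
\[
(|U_{j-1}||U_j|)^{2/q_j}\exp\Big(\frac{3q_j}{2(q_j-2)}\Big)\le8e^3.
\]
H\"older's inequality yields $\E_G(Z_j/b_j)^2\le8e^3R_j^2$, and Cauchy--Schwarz yields $\E_G|Z_j|\le CR_j(\E_Gb_j^2)^{1/2}$. By \eqref{eq:incr} and the choice of $\tau_j$, we conclude that $\sum_j\E_G|Z_j|\le CV^{-1/2}\max_jR_j$ for all $w$ simultaneously. Taking expectations proves the lemma.
\end{proof}

To prove the proposition, let $q$ be the largest power of two not exceeding $\kappa$. Put $g=\psi*J_\Omega$ and $h=g-g*\sN_{1/q}$. Lemma \ref{lem:chain} gives $\E\sZ(g*\sN_{1/q})\le C/\sqrt V$.

The remainder $h$ has $\|h\|_\infty\le q^{-1/2}$ and spectrum in $[-\Omega,\Omega]$. By Bernstein's inequality for band-limited functions, $h$ is entire and $\|h^{(n)}\|_\infty\le\Omega^n\|h\|_\infty$. On such functions, Taylor expansion shows that convolution with $\sN_\alpha$ acts as the operator $\sum_n(\alpha/2)^n\partial^{2n}/n!$. Hence $h=h_\alpha*\sN_\alpha$, where
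\[
h_\alpha:=\sum_{n\ge0}\frac{(-\alpha/2)^n}{n!}h^{(2n)},\qquad\|h_\alpha\|_\infty\le q^{-1/2}e^{\alpha\Omega^2/2}.
\]
Lemma \ref{lem:basic} gives $\E\sZ(h)\le CV^{-1/2}\exp(\alpha\Omega^2/2+1/(q\alpha))$. For $\alpha=\sqrt{2/q}/\Omega$, the exponent equals $\sqrt{2/q}\,\Omega\le2\Omega/\sqrt\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The mean of $\widehat\sE(f)$ is the BER for the loss $\ell^\Omega$. Since $|f|\le1$, it is within $C/\Omega=8C\rho$ of $\sE(f)$. Constants do not affect the fluctuations, so we may apply Proposition \ref{prop:contraction} to $\psi=\ell_\pm\circ\clip_1-\ell_\pm(0)$. The expected supremum of the fluctuations is then at most
\[
CV^{-1/2}(eV/\kappa)^{1/4}\le C\kappa^{-1/2}(V/\kappa)^{-1/4}\le C\rho.
\]
\qed

\subsection{Proof of Proposition \ref{prop:hide}}

We begin with a level-by-level form of the correction lemma of \cite{oz}.

\begin{lemma}\label{lem:mend}
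Let $\nu$ be a product law on $\{\pm1\}^N$ with means $m_i\in[-\frac12,\frac12]$, and let $e_A(\sigma)=\prod_{i\in A}(\sigma_i-m_i)/\sqrt{1-m_i^2}$. Given any law $Q$ on $\{\pm1\}^N$, put $W_j=\sum_{|A|=j}(Qe_A)^2$. There is a law $Q'$ that agrees with $\nu$ on every set of $k$ coordinates and whose total variation distance from $Q$ is at most
\[
\Gamma:=\sum_{j=1}^k(2^{11}k/j)^{j/2}\sqrt{W_j}.
\]
\end{lemma}
\begin{proof}
We may assume $\Gamma>0$. It suffices to find a law $R$ with $Re_A=-Qe_A/\Gamma$ for $1\le|A|\le k$, and then take $Q'=(Q+\Gamma R)/(1+\Gamma)$.

Suppose there is no such $R$. By separation, some nonzero $p$ in the span of these $e_A$ has $\min p>-Qp/\Gamma$. Since $\nu p=0$, we may rescale so that $\min p=-1$. Then $Qp>\Gamma$, and $g=1+p$ is nonnegative, has degree at most $k$, and has $\|g\|_1=1$. Norms here refer to $\nu$.

Every one-coordinate probability is at least $1/4$. Hypercontractivity \cite[Theorem 10.21]{odonnell} therefore gives $\|f\|_q\le(4q)^{j/2}\|f\|_2$ for $q\ge2$ and $f$ of degree at most $j$. Combining this with $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ gives $\|g\|_2\le16^k$. Let $g_j$ be the level-$j$ part of $g$, and take $q=2k/j$. Then
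\[
\|g_j\|_2^2=\langle g,g_j\rangle\le\|g\|_{q/(q-1)}\|g_j\|_q\le\|g\|_2^{2/q}(4q)^{j/2}\|g_j\|_2\le(2^{11}k/j)^{j/2}\|g_j\|_2.
\]
Thus $Qp\le\sum_{j=1}^k\|g_j\|_2\sqrt{W_j}\le\Gamma$, a contradiction.
\end{proof}

\emph{The function $\chi$.} Note that $L\ge256$. Let $\theta=\arctan k^{-1/2}$ and $\vartheta=\arctan D^{-1/2}$. Define
\[
\chi(t):=\cos(\theta t)-c_1\cos(\vartheta t)-c_0,\qquad c_1:=\frac{L\cos^D\theta}{\cos^D\vartheta},\qquad c_0:=(1-L)\cos^D\theta.
\]
Since $\cos^D\theta\le2^{-L/2}$ and $\cos^D\vartheta\ge e^{-1/2}$, we have $|c_0|+|c_1|\le3L2^{-L/2}<10^{-3}$. This gives the derivative bounds in (i). Also $\E_z\cos^2(\theta\,u\cdot z)=(1+\cos^D2\theta)/2\ge1/2$, so $\|\chi_u\|_2^2\ge0.49$.

Expanding $e^{\mathrm{i}\theta u\cdot z}=\prod_l(\cos\theta+\mathrm{i}u_lz_l\sin\theta)$ shows that $\hat\chi_u(A)=0$ if $A$ is empty or has odd size. For the other sets,
\[
\hat\chi_u(A)=(-1)^{|A|/2}\cos^D\theta\;k^{-|A|/2}\big(1-L^{1-|A|/2}\big)\prod_{l\in A}u_l.
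\]
In particular all levels below $4$ vanish, which completes the proof of (i).

Moreover, $\hat\chi_u(A)^2\le\cos^{2D}\theta\;k^{-|A|}=\Pr(B=A)$, where the random set $B$ contains each coordinate independently with probability $1/(k+1)$. Hence
\begin{equation}\label{eq:norms}
\|\chi_u\|_2^2\le1,\qquad\|\chi_u\|_-^2\le\E\frac{2}{1+|B|}\le\frac{2(k+1)}{D+1}\le\frac3L.
\end{equation}

Let $K=\langle\chi_u,\chi_{u'}\rangle$ for independent uniform $u,u'$. As a function of $(u_lu'_l)_l$, it has Fourier coefficients $\hat\chi_u(A)^2$. Bonami's inequality \cite[Chapter 9]{odonnell} gives $\|F\|_j^2\le\sum_Aj^{|A|}\hat F(A)^2$ for every $F$ and every integer $j\ge1$. So for $1\le j\le k$,
\[
\|K\|_j^2\le4^{-L}\sum_{l\ge4}\frac{(jL/k)^l}{l!}\le(e/4)^L(jL/k)^4.
\]
Since $L^2(e/4)^{L/2}\le e^{-L/10}\le k/V$, we obtain
\begin{equation}\label{eq:overlap}
\|K\|_j\le\frac{j^2}{kV},\qquad1\le j\le k.
\end{equation}

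\emph{The decoy experiment.} Let $u_1=u$. Draw $u_2,\dots,u_M$ and $z_1,\dots,z_N$ independently and uniformly. Given these, draw the $\sigma_i$ independently with means $2\delta_i\eps\sum_{l=1}^M\chi_{u_l}(z_i)$. These means are at most $4\eps M\le1/2$ in absolute value.

Let $Q$ be the law of $\sigma$ given only $u$ and $z=(z_i)_i$. Apply Lemma \ref{lem:mend} to $Q$, with $m_i=2\delta_i\eps\chi_u(z_i)$. The \emph{true experiment} draws $z$ uniformly and then draws $\sigma$ from the resulting $Q'$. Since $m_i$ depends on $z$ only through $z_i$, any $k$ pairs $(z_i,\sigma_i)$ are independent and have the laws required in (ii).

We next show that the two experiments are close. Put $\zeta=\sum_{l\ge2}\chi_{u_l}$, and let $\zeta'$ be an independent copy. For $|A|=j$,
\[
Qe_A=\prod_{i\in A}\frac{2\delta_i\eps}{\sqrt{1-m_i^2}}\cdot\E_\zeta\prod_{i\in A}\zeta(z_i),
\qquad\text{so}\qquad
\E_z(Qe_A)^2\le\prod_{i\in A}(6\eps^2\delta_i^2)\cdot\E\langle\zeta,\zeta'\rangle^j.
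\]
We have $\|\langle\zeta,\zeta'\rangle\|_j\le M^2\|K\|_j$ and $\sum_{|A|=j}\prod_{i\in A}\delta_i^2\le V^j/j!\le(eV/j)^j$. With \eqref{eq:overlap}, this gives $\E_zW_j\le(6e\eps^2M^2j/k)^j$. Consequently
\[
\E_z\Gamma\le\sum_{j\ge1}(200\eps M)^j\le\frac1{4M}=:\tau.
\]
The joint laws of $(u,z,\sigma)$ in the two experiments are thus within $\tau$ in total variation.

\emph{The posterior mean.} Let $\|\cdot\|$ be either $\|\cdot\|_2$ or $\|\cdot\|_-$, rescaled so that every $\chi_u$ has norm one, and use the corresponding inner product. Then $\|\chib\|\le1$, where we set $\chib=0$ on outcomes of probability zero. Write $\E'$ for expectation in the decoy experiment. There, $u_1,\dots,u_M$ are exchangeable given $(z,\sigma)$. Also $\E'\|M^{-1}\sum_l\chi_{u_l}\|^2=1/M$, because $\E_u\chi_u=0$. Hence $H:=\E\|\chib\|^2$ satisfies
\[
H=\E\langle\chi_u,\chib\rangle\le\E'\Big\langle\frac1M\sum_l\chi_{u_l},\chib\Big\rangle+2\tau\le\sqrt{\frac{H+\tau}M}+2\tau\le\frac{H+\tau}2+\frac1{2M}+2\tau.
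\]
Thus $H\le1/M+5\tau\le3/M$. Undoing the rescaling and using \eqref{eq:norms} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{From bits to bags.} For $z\in\{\pm1\}^D$ and $s\in\{\pm1\}$, let
\[
x(z,s):=\big(1,\,s,\,z/\sqrt D,\,0,0,\dots\big)/\sqrt3\in\sX,
\]
and let $\mu$ be uniform on these points. Given a function $\eta$ of $z$ with $|\eta|\le1/4$, define
\[
\frac{dP_+}{d\mu}=1+(1-\gb)s\eta(z),\qquad\frac{dP_-}{d\mu}=1-\gb s\eta(z).
\]
For the loss $-\psi(yt)$ with $\psi$ odd, we then have
\begin{equation}\label{eq:ber}
\sE(f)=-\tfrac12\,\mu[s\,\eta(z)\,\psi(f)].
\end{equation}

Suppose the pairs $(z_i,\sigma_i)$ are $k$-wise independent, with $z_i$ uniform and $\E[\sigma_i\mid z_i]=2\delta_i\eta(z_i)$. We build bag $i$ from $(z_i,\sigma_i)$ and fresh randomness. Let $Y_i$ and $Y_i'$ be independent uniform arrangements of $n_i\gamma_i$ plus signs and $n_i(1-\gamma_i)$ minus signs, where $Y_i$ holds the labels. Independently of these, draw a sign $\iota_i$ with mean $2\eta(z_i)$. Set $X_{ij}=x(z_i,s_{ij})$, where
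\[
(s_{ij})_j=\begin{cases}\iota_iY_i&\text{with probability }1/4,\\-\iota_iY_i'&\text{with probability }1/4,\\(\sigma_i,\dots,\sigma_i)&\text{with probability }1/2.\end{cases}
\]
Given the labels and $z_i$, the mean of $s_{ij}$ is
\[
\tfrac12\eta(z_i)\big(Y_{ij}-(2\gamma_i-1)\big)+\delta_i\eta(z_i)=\Big(\frac{Y_{ij}+1}2-\gb\Big)\eta(z_i).
\]
So $X_{ij}\sim P_{Y_{ij}}$ given the labels, and \kIBM\ holds.

Once the labels are hidden, the first two cases together produce a uniform sign times a uniform arrangement. The law of the observed bags given $(z,\sigma)$ therefore does not depend on $\eta$. We may treat any learner as a randomized function of $(z,\sigma)$.

\emph{The case $k\le V$.} Round $k$ up to a power of two. This only strengthens \kIBM, and now $k\le2V\le N$. Apply Proposition \ref{prop:hide} with $u$ uniform, and take $\eta=\eps\chi_u$. Put
\[
r:=\frac1{\sqrt kL}\ge c\rho,\qquad\psi_0(t):=\frac r2\chi(Dt),\qquad\cor_u(g):=\mu[s\chi_u(z)g].
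\]
The function $\psi_0$ is even, $1$-Lipschitz and bounded by $r$. If $g$ is computed by the learner and $h(z):=\E_s[s\,g(x(z,s))]$, then
\begin{equation}\label{eq:post}
\E\cor_u(g)=\E\langle\chib,h\rangle.
\end{equation}

Let $\psi$ be the odd function that equals $\frac14\psi_0(4t-2)$ for $t\ge\frac14$ and is linear on $[-\frac14,\frac14]$. It is $1$-Lipschitz and bounded by $r/4$. The function $f_u=s/2+u\cdot z/(4D)$ is linear in $x$, with weight norm $\sqrt{15}/4<1$. Since $\psi(f_u)=\frac r8s\chi_u(z)$, we have $\cor_u(\psi(f_u))\ge0.06r$.

Take $M=300$. For any learner, \eqref{eq:post} gives $\E\cor_u(\psi(\hat f))\le\frac r4\sqrt{3/M}=0.025r$. By \eqref{eq:ber}, the expected excess BER, averaged over $u$, is at least $0.0175\,\eps r\ge c\rho$. Some $u$ attains at least this average.

\emph{The case $k>V$.} Take $D=1$ and $\eta\equiv u\eps$, where $u=\pm1$ and $\eps=1/(8\sqrt V)$. Let the pairs $(z_i,\sigma_i)$ be mutually independent. The KL divergence between signs with means $m$ and $-m$ is at most $3m^2$ for $|m|\le1/2$. The two data laws thus have divergence at most $12\eps^2V=3/16$, and total variation distance at most $1/3$ by Pinsker's inequality. With $\psi=\clip_{1/2}$, the function $us/2\in\Flin$ has BER $-\eps/4$. By \eqref{eq:ber}, any learner has average BER at least $-\eps/12$. The difference is $\eps/6\ge c\rho$. \qed

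\medskip
For the claim about the independent instance model, apply Proposition \ref{prop:hide} with each $\delta_i$ repeated $n$ times, and with $kn$ rounded up to a power of two in place of $k$. Use the points $x(z,\sigma)$ directly as instances, and take $\eta=2\eps\chi_u$. Any $k$ bags then consist of mutually independent instances with the correct laws. The argument for $k\le V$ applies with $r\ge c\rho/\sqrt n$.

\subsection{Proof of Theorem \ref{thm:fixed}}

The upper bounds follow from Theorem \ref{thm:upper}. In case (c), apply its uniform bound to the two losses $\ell(\pm[t]_+,y)$.

For the lower bounds, we keep the construction and notation of the case $k\le V$ above, and choose $M$ separately in each part. Let $g=\psi(f)$, where $\psi$ is $1$-Lipschitz and $f\in\Flin$. If $w_l$ is the weight on the coordinate carrying $z_l$, then flipping $z_l$ changes the function $h$ in \eqref{eq:post} by at most $2|w_l|/\sqrt{3D}$. Hence $\sum_A|A|\hat h(A)^2\le1/D$. Since $\chib$ has mean zero, every such $g$ computed by a learner satisfies
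\begin{equation}\label{eq:proper}
\E\cor_u(g)\le\frac{\E\|\chib\|_-}{\sqrt D}\le\frac{3r}{\sqrt M}.
\end{equation}

\emph{Part (a).} The sum of $(kL)^{-1/4}$ over all powers of two $k\ge2$ and $L\ge256$ is finite. So for a small absolute constant $\lambda\le1/4$, there are disjoint intervals in $[\frac14,\frac12]$, one for each pair $(k,L)$, with centers $t_{k,L}$ and half-widths $2\lambda D^{-1/4}$.

On the middle half of each interval, let $\psi_1(t)=\lambda\psi_0((t-t_{k,L})/\lambda)$, using the $\psi_0$ of that pair. Interpolate linearly to zero at the endpoints. Let $\psi_1$ vanish elsewhere on $[0,\infty)$, and extend it to an odd function. Then $\psi_1$ is $1$-Lipschitz and bounded by $\lambda/256$.

The function $f_u=t_{k,L}s+\lambda u\cdot z/D$ lies in $\Flin$. It satisfies $\psi_1(f_u)=\frac{\lambda r}2s\chi_u(z)$ unless $|u\cdot z|>D^{3/4}$. That event has probability at most $2e^{-\sqrt D/2}\le2/D\le2r$. Therefore
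\[
\cor_u(\psi_1(f_u))\ge0.245\lambda r-2r\cdot\frac{\lambda}{64}\ge0.2\lambda r.
\]
Now let $\psi=(\psi_1+\clip_1)/2$, which has all the stated properties. Linear functions have $\cor_u=0$, so $\cor_u(\psi(f_u))\ge0.1\lambda r$. With $M$ a large constant, \eqref{eq:ber} and \eqref{eq:proper} give excess BER at least $cr$.

\emph{A correlated ReLU unit.} Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $[-10,10]$ and vanishes outside $[-11,11]$. Put $F(t)=\chi(t)\varphi(t/\sqrt D)$ and $S=u\cdot z$. Chebyshev's inequality gives $\E_z\chi(S)F(S)\ge0.45$. Also $|F''|\le C/k$ and $F(t)=\int F''(b)[t-b]_+\,db$. Hence some $b$ with $|b|\le11\sqrt D\le D$ satisfies
\[
|\E_z\,\chi(S)[S-b]_+|\ge ck/\sqrt D.
\]
The function $l_u=(S-b+2D(s-1))/(7D)$ is linear in $x$, with squared weight norm at most $42/49$. It is negative when $s=-1$. Thus $g_u:=[l_u]_+$ satisfies
\begin{equation}\label{eq:relu}
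|\cor_u(g_u)|\ge\frac{ck}{D^{3/2}}=\frac{cr}{\sqrt L},\qquad\mu g_u^2\le\frac CD.
\end{equation}

\emph{Part (b).} The constant $1$ is a linear function of $x(z,s)$ with weight norm $\sqrt3$. So the functions $f=\pm(l_u-1)/4$ lie in $\Flin$, and $\clip_{1/4}(f)=\pm(g_u-1)/4$. By \eqref{eq:relu}, one of them has $\cor_u(\clip_{1/4}(f))\ge cr/\sqrt L$. Let $M$ be a large constant multiple of $L$, so that $\eps\ge cL^{-2}$. By \eqref{eq:ber} and \eqref{eq:proper}, the excess BER is at least $c\eps r/\sqrt L\ge ck^{-1/2}L^{-7/2}$.

\emph{Part (c).} With $\Lambda(t)=\log\cosh(t/2)$, the logistic BER satisfies
\[
\sE(f)-\log2=\tfrac12(P_++P_-)\Lambda(f)-\tfrac\eps4\cor_u(f).
\]
The density of $\frac12(P_++P_-)$ with respect to $\mu$ lies in $[\frac12,2]$. Take $f=vg_u$ and optimize over $|v|\le1$. Using $\Lambda(t)\le t^2/8$ and \eqref{eq:relu}, we find that the infimum over the class obeys
\[
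\inf\sE-\log2\le-c\min\big(\eps r/\sqrt L,\ \eps^2/L^2\big).
\]
We bound the learner's BER in two ways. The first uses $\Lambda\ge0$ and \eqref{eq:proper}. The second uses \eqref{eq:post} and the inequality $\Lambda(t)-mt/2\ge-m^2$, valid for $|m|\le1$, with $m=\eps s\chib(z)$. Together they give
\[
\E\,\sE(\hat f)-\log2\ge-\min\Big(\frac{3\eps r}{4\sqrt M},\ \frac{3\eps^2}{2M}\Big).
\]
Let $M$ be a large constant multiple of $L^2$, so that $\eps\ge cL^{-4}$. The excess BER is then at least $c\min(\eps r/\sqrt L,\eps^2/L^2)\ge ck^{-1/2}L^{-10}$. \qed

\end{document}
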